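# A Golden-Ratio Trade-off for Fixed Vertex Substitutes in Degree-Constrained Subgraph Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree constraint is reduced to matching by replacing its vertex with a graph called a substitute. Tutte's substitute has quadratic size. Gabow's has linear size but is rebuilt as the matching changes. An augmenting path crosses either one in $O(1)$ edges. We show that a fixed substitute cannot combine linear size with constant-length crossings, and we determine the trade-off.

Suppose a vertex must keep half of its $d$ edges, and its substitute may have $m\ge Cd$ edges, for a large constant $C$. The optimal amortized number of edges rematched per on-line exchange is $\log_\varphi(\log m/\log(m/d))\pm O(1)$, where $\varphi$ is the golden ratio. The lower bound covers arbitrary substitutes and randomized policies. Up to a constant factor it also holds when the exchanges are known in advance.

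## 1. Introduction

The standard reduction from degree-constrained subgraphs to matching is due to Tutte [T]. A vertex of degree $d$ with degree bound $u$ is replaced by the complete bipartite graph $K_{d-u,d}$. Exchanging one chosen edge for another then rematches a single edge of this substitute, but the substitute can have $\Theta(d^2)$ edges. Gabow [G] avoided the blow-up with *sparse substitutes*. These have $O(d)$ edges and are still crossed in $O(1)$ edges. However, they depend on the current matching, so one instance is solved through a sequence of different graphs.

This paper asks how much of Gabow's improvement can be had without rebuilding. Size alone is no obstacle, since linear-size concentrators [Pi] give fixed substitutes of linear size. The question is how many edges must be rematched per exchange. We call this number the *cost*; a crossing of cost $k$ has $2k$ edges. Let $q=\min(u,d-u)\ge2$, let $\varphi=(1+\sqrt5)/2$, and put

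$$\Lambda=\log_\varphi\frac{\log m}{\log(2m/q)}.$$

We prove the following, where $C$ is an absolute constant.

(1) **On-line exchanges.** In every fixed substitute with at most $m$ edges, every on-line policy has amortized cost at least $\Lambda-O(1)$. The policy may be randomized, and the substitute need not be bipartite. For every $m\ge Cd$, some bipartite substitute and deterministic policy achieve amortized cost $\Lambda+O(1)$. So at $u=d/2$ and size $Cd$ the optimum is $\log_\varphi\log d\pm O(1)$.

(2) **Off-line exchanges.** Even when the exchanges are known in advance, some sequence has average cost at least $\Lambda/70-O(1)$. Consequently, for any linear-size substitute with $u=d/2$ that is fixed independently of the weights, some weighted tree forces $\Omega(d\log\log d)$ changes during $O(d)$ maximum weight augmentations. With sparse substitutes these augmentations make $O(d)$ changes.

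(3) **Constant cost.** Let $u=d/2$, and let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For a fixed integer $k\ge1$ and fixed $\varepsilon>0$, amortized cost $k+\varepsilon$ is achieved with $O(d^{1+1/(F_{k+2}-1)}\log d)$ edges. The exponents are $2,\frac32,\frac54,\frac87,\frac{13}{12},\dots$, the first being Tutte's. By (1), the exponent cannot be less than $1+\Omega(\varphi^{-k})$.

(4) **Worst-case cost.** For $m\ge Cd$, some substitute serves every single exchange at cost at most $2\Lambda+O(1)$.

These are bounds on substitutes, not on the running time of arbitrary algorithms. Our constructions use random graphs and let the policy choose the matching inside the substitute. We do not bound the time needed to make that choice.

We know of no earlier treatment of this trade-off, but two lines of work are close. The first concerns superconcentrators of small depth [DDPW, Pu]. There linear size forces only inverse-Ackermann depth, and that is tight. We borrow the idea that, at each scale, few disjoint paths can meet the vertices of high degree. Our larger bound comes from making one evolving matching serve all scales, which we analyze on a tree of time intervals as in [PD].

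The second concerns full hash tables. Bender, Kuszmaul and Zhou [BKZ] show that open addressing at load one with constant expected query time needs, and can achieve, $\Theta(\log\log n)$ moves per update. See also [KK] on worst-case open addressing. The hierarchy of buffers in [BKZ] is similar in spirit to our layers. Their model assigns keys directly to slots, and their bounds are tight to a constant factor. Ours allows any internal graph, and the bounds in (1) are tight to an additive constant.

Section 2 gives the definitions and the random exchanges used in both lower bounds. Section 3 proves (2), and Section 4 proves the lower bound in (1). Section 5 gives the constructions for (1) and (3). Section 6 proves (4).

## 2. Basic Definitions and Counting Principles

Logarithms are to base 2 unless marked. We write $z^+=\max(z,0)$.

Consider a simple graph $H$ with $d$ *external* vertices; the others are *internal*. A *state* is a matching that covers every internal vertex. $H$ is a *$(d,u)$-substitute* if the sets of vertices left exposed by its states are exactly the $u$-sets of external vertices. In a reduction, each edge at the replaced vertex is attached to its own external vertex, and the edge can be chosen only if that vertex is exposed.

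An *exchange* $(a,b)$ names an exposed vertex $a$ and a covered external vertex $b$. It is served by moving from the current state $M$ to a state $M'$ that covers $a$, exposes $b$, and otherwise exposes the same vertices. Its *cost* is $|M'-M|$. All states have the same cardinality, so the cost equals $|M\oplus M'|/2$.

A *policy* starts from a given state and serves exchanges on-line. It has *amortized cost* at most $k$ if every sequence of $T$ exchanges costs at most $kT$ plus a constant independent of $T$. For a randomized policy the sequence is fixed in advance and we take expected cost.

**Levels.** Through Section 4, $H$ is a $(d,u)$-substitute with at most $m$ edges and $q\ge2$. Each external vertex is covered by some state, so $m\ge d/2\ge q$.

Attach a new *pendant* vertex to each external vertex. Extend each state by matching its exposed vertices to their pendants. Now every vertex of $H$ is always matched, and an exchange of cost $k$ brings $k+1$ edges into the matching.

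The extended graph has at most $\mu=2^{16}m$ edges. The *level* of a vertex in this graph is $\lambda(v)=1+\log\deg v$. The level $\lambda(e)$ of an edge is the larger level of its ends.

**Level Properties**

(i) At most $4\mu2^{-z}$ vertices have level above $z$. By integration, $\sum_v(\lambda(v)-z)^+\le6\mu2^{-z}$.

(ii) For any $v$, summing $2^{-\lambda(v)}$ over the edges at $v$ gives $1/2$.

**Rounds.** Fix a set $A$ of $q$ exposed vertices and a set $B$ of $q$ covered external vertices. Let $N=2^S$ be the largest power of two that is at most $q/2$. A *random round* consists of exchanges $(a_1,b_1),\dots,(a_N,b_N)$. The $a_i$ are drawn from $A$ and the $b_i$ from $B$, uniformly and without replacement.

For $0\le s\le S$, *stage* $s$ divides the round into consecutive *epochs* of $t_s=N/2^s$ exchanges. Put

$$x_s=\log(\mu/t_s)=x_0+s.$$

Then $16\le x_0\le17+\log(2m/q)$ and $x_S\ge\log m$. Hence

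$$\log_\varphi(x_S/x_0)\ge\Lambda-O(1).\tag{2.1}$$

Suppose epoch $I$ of stage $s$ begins with the extended matching $M$ and ends with $M'$. Let $D_I=M\oplus M'$. Its edges in $M$ are *old* and its edges in $M'$ are *new*.

The components of $D_I$ are alternating cycles and exactly $t_s$ alternating paths. The paths end at the pendants of the $2t_s$ vertices named in $I$. So each stage has $N$ paths. Every vertex of $H$ in a component lies on both a new edge and an old edge of that component.

## 3. Off-line Exchanges

This section proves a lower bound that does not depend on how the states are chosen. The point is that two random vertices are rarely joined by a path whose degrees have a small product.

Define the *load* of a path as the sum of the levels of its vertices. A vertex named in the round is *lucky* at stage $s$ if a path of load at most $s/2$ joins its pendant to the pendant of another vertex named in the same epoch.

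**Lemma 3.1.** Some round has fewer than $N/4$ lucky vertices at every stage $s\ge16$.

**Proof.** By Level Property (ii), the sum of $2^{-\text{load}}$ over the paths with $j$ edges that leave a given vertex is at most $2^{-j}$. So paths of load at most $s/2$ reach at most $2^{s/2}$ other vertices.

Given one named vertex and its time, any other fixed vertex is named in the same epoch with probability at most $t_s/q\le2^{-s-1}$. Thus the expected number of lucky vertices at stage $s$ is at most $N2^{-s/2}$. The sum over $s\ge16$ is less than $N/4$. ∎

**Theorem 3.1.** Let $H$ be a $(d,u)$-substitute with at most $m$ edges and $q\ge2$. From any exposed set there is a sequence of $N>q/4$ exchanges such that every sequence of states serving it costs at least $N(\Lambda/70-O(1))$.

**Proof.** Use the round of Lemma 3.1. Let $r(v)$ be the number of exchanges that change an edge at $v$. In any one stage, $v$ lies on at most $r(v)$ paths.

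Take a stage with $x_0\le s\le S$, so that $x_s+4\le3s$. By Level Property (i), at most $t_s/4$ vertices have level above $3s$. The paths of an epoch are disjoint, so at most $N/4$ paths of the stage meet such vertices. Hence at least $N/2$ paths have load above $s/2$ and all levels at most $3s$. This gives

$$\sum_{v:\ \lambda(v)\le3s}r(v)\,\frac{\lambda(v)}s\ \ge\ \frac N4.$$

Sum over the powers of two $s$ in $[x_0,S]$. There are at least $\log(x_S/x_0)-2$ of them, and the coefficient of each $r(v)$ sums to at most 6. So

$$\sum_v r(v)\ge \frac N{24}\bigl(\log(x_S/x_0)-2\bigr).$$

An exchange of cost $k$ contributes $2k+3$ to the left side. Now apply (2.1) and $(\log\varphi)/48>1/70$. ∎

The exchanges of this theorem occur in an ordinary weighted instance. Let $d=2q$ and $u=q$. Form a tree whose center has degree bound $q$ and one edge $e_v$ for each $v\in A\cup B$. For $v\in A$, attach a further edge $e'_v$ to the far end of $e_v$. All vertices but the center have bound one.

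Give weight 3 to the edges $e_v$ with $v\in A$. Give the other edges distinct weights in $(2,3)$, decreasing in the order in which the round names their indices, with unnamed indices last.

A feasible subgraph with $q+j$ edges has at most $q$ edges at the center, so it contains at least $j$ edges $e'_v$. It has at most one of $e_v,e'_v$ for each $v\in A$, so it contains at least $j$ edges $e_v$ with $v\in B$. Hence the unique heaviest such subgraph takes the $j$ heaviest edges of each of these two kinds, and the $q-j$ compatible edges of weight 3.

So the maximum weight augmentations numbered $q+1,\dots,q+N$ perform our round at the center. With a sparse substitute each has $O(1)$ edges. If the center is replaced by $H$ and $m=O(d)$, they change $\Omega(d\log\log d)$ edges in total, however ties are broken.

## 4. On-line Exchanges

This section proves the lower bound $\Lambda-O(1)$. We follow the paths of $D_I$ from long epochs to short ones. A potential function increases by at most one for each additional edge, apart from small errors, and it must increase by about $\Lambda$ per path.

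Fix a deterministic policy and its current state, and apply a random round. Let $n_sN$ be the expected number of new edges, summed over the epochs of stage $s$. The expected cost per exchange is $n_S-1$.

Let $s_0$ be the last stage with $n_s>x_s$, or 0 if there is none. Thus $n_s\le x_s$ for $s>s_0$. We only use stages $s\ge s_0$. Put $y_s=x_s+\sqrt{x_s}$.

**Clusters.** Let an epoch $I$ of stage $s<S$ have halves $I',I''$. Let $M,M',M''$ be the matchings at its beginning, middle and end. Then $D_I=D_{I'}\oplus D_{I''}$.

An edge of $D_{I'}\cap D_{I''}$ is *cancelled*. It is new in exactly one half. The other new edges of the halves are exactly the new edges of $I$. So the expected number of cancelled edges at stage $s$ is $N(n_{s+1}-n_s)$.

A *cluster* is a connected component of $D_{I'}\cup D_{I''}$. Its *parts* are the components of $D_{I'}$ and of $D_{I''}$ that it contains. Its *pieces* are the components of $D_I$ that it contains, together with its remaining vertices, which are *trivial* pieces.

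Only cancelled edges join different pieces. So a cluster with $c$ cancelled edges has at most $c+1$ pieces. Counting pendants shows that it has equally many paths among its pieces and among its parts.

**Lemma 4.1.** A cluster without cancelled edges is a single piece and a single part. In any other cluster, every part contains an edge of $M'-(M\cup M'')$. Such an edge is cancelled, new in $I'$, and old in $I''$.

**Proof.** Let $Q$ be a part from $I'$ with no such edge. Take a vertex $v$ of $H$ on $Q$. Its edge in $M'$ lies on $Q$ and is not in $M$, so it is in $M''$. Thus $D_{I''}$ meets neither $v$ nor a pendant of $v$. Therefore $Q$ is the whole cluster and has no cancelled edge. Parts from $I''$ are symmetric. ∎

**Ranks and weights.** We give each component $Q$ of each $D_I$ a *rank* $h(Q)$. We give each new edge of each epoch a *weight* $w(e)$.

At stage $s_0$, all ranks are $y_{s_0}$, and $w(e)=\max(y_{s_0},\lambda(e))$.

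To pass from stage $s$ to $s+1$, take a cluster whose largest vertex level is $\lambda^*$. Let $h'$ be the maximum of $y_{s_0}$, of $\min(\lambda^*,y_{s+1})$, and of the ranks of its nontrivial pieces. Every part gets rank $h'$. Every cancelled edge gets weight $\max(h',\lambda(e))$. The other new edges keep their weights.

For an epoch $J$ of stage $s$ and a stage $r\le s$, consider the epoch of stage $r$ that contains $J$. Let $E_r(J)$ be the set of new edges of the preceding epoch of stage $r$. It is empty if there is no preceding epoch.

**Rank Properties**

(i) At stage $s$ we have $y_{s_0}\le h(Q)\le y_s$, and $h(Q)\ge\min(\lambda(v),y_s)$ for each $v\in Q$. Every new edge has $w(e)\ge\lambda(e)$.

(ii) Every path $P$ of an epoch $J$ of stage $s$ satisfies one of the following:

- (a) $P$ has a new edge of weight at least $h(P)$.
- (b) For some $r$ with $s_0<r\le s$, $P$ has an old edge in $E_r(J)$, and $h(P)\le y_r$.

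Property (i) is immediate. We prove (ii) by induction. At stage $s_0$, (a) holds. In a cluster with cancelled edges, Lemma 4.1 gives (a) for the paths of $I'$, and (b) with $r=s+1$ for those of $I''$. In a cluster without them, the path inherits (ii) unless its rank increases. In that case it contains a vertex of $H$ whose level is at least the new rank. The new edge at that vertex gives (a).

Let $g(Q)$ be the total weight of the new edges of $Q$, plus $2x_0$ if $Q$ is a path. A path $P$ of stage $s$ is *light* if

$$g(P)<h(P)+x_s-2\sqrt{x_s}.$$

The next lemma is the only place where the policy must be on-line.

**Lemma 4.2.** The expected number of light paths at stage $s$ is at most $32Nx_s^22^{-\sqrt{x_s}}$.

**Proof.** Fix an epoch $J$ of stage $s$ and condition on the exchanges before it. This fixes its initial matching $M$ and all the sets $E_r(J)$.

Consider an $M$-alternating path through a given edge $e$, and direct its other edges away from $e$. Its *$e$-load* is the sum of the levels of the tails of those directed edges that are not in $M$. We claim that at most $16\cdot2^z$ such paths have $e$-load at most $z$.

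An *arm* from $v$ is an alternating path from $v$ that is empty or starts outside $M$. Its load is defined in the same way. In an arm, the head of one edge outside $M$ determines the tail of the next. These edges determine the arm, apart from an optional last edge in $M$. So Level Property (ii) bounds the sum of $2^{-\text{load}}$ over the arms from $v$ by $1+2\sum_{j\ge1}2^{-j}=3$.

If $e\in M$, each side of the path is an arm. Otherwise each side is empty, or is a determined edge of $M$ followed by an arm. Hence the sum of $2^{-e\text{-load}}$ over all the paths is at most $4^2$. This proves the claim.

Put $z=x_s-2\sqrt{x_s}-2x_0$. The new edges of a light path $P$ have total weight less than $h(P)+z$. In case (a), $P$ has $e$-load less than $z$ for the new edge $e$ given there. In case (b), it has $e$-load less than $z+y_r$ for some $e\in E_r(J)$. So every light path of $J$ belongs to a list, fixed by the conditioning, of at most

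$$16\cdot2^z\Bigl(\mu+\sum_{s_0<r\le s}|E_r(J)|\,2^{y_r}\Bigr)$$

paths.

Each of $A$ and $B$ still has at least $N$ unnamed vertices. So a listed path joins the pendants of two vertices named in $J$ with probability at most $(t_s/N)^2$.

Averaged over $J$, the expectation of $|E_r(J)|$ is at most $n_rt_r$. For $s_0<r\le s$,

$$n_rt_r2^{y_r}=n_r\,\mu\,2^{\sqrt{x_r}}\le x_s\,\mu\,2^{\sqrt{x_s}}.$$

There are at most $x_s$ values of $r$, and $N/t_s$ epochs $J$. So the expected number of light paths is at most

$$\frac{t_s}N\cdot32\cdot2^z\mu\,x_s^2\,2^{\sqrt{x_s}}.$$

Substituting $2^z=(\mu/t_s)(N/\mu)^22^{-2\sqrt{x_s}}$ completes the proof. ∎

The golden ratio enters through a numerical inequality. Put

$$\alpha=\frac1{\ln\varphi},\qquad\beta=\frac\alpha{\sqrt5}=0.929\ldots,\qquad f(h)=\alpha\ln h+\frac{8\alpha}{\sqrt h}.$$

**Lemma 4.3.** If $16\le h\le h'$ and $g\ge h+h'-4\sqrt{h'}$, then

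$$f(h')+\beta g/h'\ \le\ f(h)+\beta g/h+1-\beta.$$

**Proof.** The function $\alpha z-2\beta\sinh z$ is concave for $z\ge0$. Since $\varphi+\varphi^{-1}=\sqrt5$, its derivative vanishes at $z=\ln\varphi$. Since $\varphi-\varphi^{-1}=1$, its value there is $1-\beta$. So $2\beta\sinh z\ge\alpha z-(1-\beta)$ for all $z\ge0$.

Take $z=\ln(h'/h)$ and $\delta=4/\sqrt{h'}\le1$. Then $g\ge(1-\delta)(h+h')$, which gives $g(1/h-1/h')\ge2(1-\delta)\sinh z$. Therefore

$$\alpha z-\beta g(1/h-1/h')\le1-\beta+\alpha\delta z.$$

Finally, $\delta z\le4\int_h^{h'}\xi^{-3/2}\,d\xi=8/\sqrt h-8/\sqrt{h'}$. ∎

Define the potential of stage $s$ by summing over all its epochs:

$$\Psi_s=\sum_{\text{paths }P}f(h(P))+\beta\sum_{\text{components }Q}\frac{g(Q)}{h(Q)}.$$

**Lemma 4.4.** For $s_0\le s<S$,

$$\mathbf E\Psi_{s+1}-\mathbf E\Psi_s\le N(n_{s+1}-n_s)+O\bigl(Nx_s^32^{-\sqrt{x_s}}\bigr).$$

**Proof.** Take a cluster with $c$ cancelled edges, largest level $\lambda^*$ and new rank $h'$. All its parts have the same rank, and its number of paths is preserved. So its change in potential can be computed in two steps. First raise the rank of each nontrivial piece to $h'$. Then add $\beta w(e)/h'$ for each cancelled edge.

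Raising a cycle does not increase the potential. Raising a light path adds at most $f(h')=O(x_s)$. By Lemma 4.2, the light paths fit in the error term.

For the other paths, note that $h'\le y_{s+1}\le x_s+2\sqrt{x_s}$. The function $\xi-4\sqrt\xi$ increases for $\xi\ge4$, so

$$h'-4\sqrt{h'}\le y_{s+1}-4\sqrt{y_{s+1}}\le x_s-2\sqrt{x_s}.$$

Thus Lemma 4.3 applies, and raising a path that is not light adds at most $1-\beta$.

Suppose $\lambda^*\le y_s$. By Rank Property (i), either some piece is trivial or some piece already has rank $h'$. So at most $c$ paths are raised. Each cancelled edge has weight $h'$. Apart from light paths, the increase is at most $(1-\beta)c+\beta c=c$.

Suppose $\lambda^*>y_s$. At most $c+1$ paths are raised. Since $h'>y_s$, each cancelled edge has $w(e)/h'\le1+(\lambda(e)-y_s)^+$. The clusters of an epoch are disjoint, and a vertex lies on at most two cancelled edges. So the excess over the previous bound, summed over one epoch, is at most

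$$|\{v:\lambda(v)>y_s\}|+2\sum_v(\lambda(v)-y_s)^+\le16\mu2^{-y_s}=16\,t_s2^{-\sqrt{x_s}}.$$

Sum over the epochs and take expectations. ∎

**Theorem 4.1.** In a $(d,u)$-substitute with at most $m$ edges and $q\ge2$, every deterministic or randomized policy has amortized cost at least $\Lambda-O(1)$. The additive constant is absolute.

**Proof.** At stage $s_0$ every rank is $y_{s_0}\ge x_0$, and $w(e)/y_{s_0}\le1+(\lambda(e)-y_{s_0})^+$. Level Property (i) gives

$$\mathbf E\Psi_{s_0}\le N(\alpha\ln x_{s_0}+\beta n_{s_0}+O(1)).$$

At stage $S$, a path that is not light has $g\ge x_S/2$. If its rank is $h$, it contributes at least $\alpha\ln h+\beta x_S/(2h)\ge\alpha\ln x_S-O(1)$. All other contributions are nonnegative. So by Lemma 4.2,

$$\mathbf E\Psi_S\ge N(\alpha\ln x_S-O(1)).$$

The numbers $x_s$ increase by one at each stage, so the errors in Lemma 4.4 sum to $O(N)$. Combining these bounds,

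$$n_S\ge\alpha\ln x_S-\alpha\ln x_{s_0}+(1-\beta)n_{s_0}-O(1).$$

If $s_0=0$, the right side is at least $\log_\varphi(x_S/x_0)-O(1)$. Otherwise $n_{s_0}>x_{s_0}$. Since $(1-\beta)x-\alpha\ln x$ is bounded below, the right side is then at least $\log_\varphi x_S-O(1)$. In both cases (2.1) shows that the round has expected cost at least $N(\Lambda-O(1))$.

This holds after any history, and for any fixed values of a policy's random bits. Repeat the round arbitrarily often, choosing $A$ and $B$ from the current exposed set by a fixed rule. The resulting sequence is independent of the policy's random bits. Averaging over sequences gives the theorem. ∎

## 5. Substitutes with Optimal Amortized Cost

This section constructs substitutes that meet Theorem 4.1. Say that a substitute has *type* $[n,\tau]$ if it has $n$ external vertices and its states cover $\tau$ of them.

**Layers.** A *layer* is a bipartite graph on sets $X,Y$, with an initial matching of $\tau$ edges and an on-line rule for serving exchanges in $X$. Each exchange must leave the matched subset of $Y$ unchanged or replace one of its vertices.

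Let $H'$ have external set $Y$ and type $[|Y|,|Y|-\tau]$. Label $Y$ so that the vertices initially exposed in $H'$ are those initially matched in the layer. Add the layer to $H'$, making $X$ external and $Y$ internal.

The result has type $[|X|,\tau]$. Indeed, every state covers exactly $\tau$ vertices of $X$, and every $\tau$-set can be reached by exchanges. Each exchange passes at most one exchange to $H'$, so cost bounds add.

Two kinds of layer have cost one. A complete bipartite graph with $|Y|=\tau$ needs no $H'$, and starts the construction. A perfect matching between $X$ and $Y$ turns type $[n,\tau]$ into $[n,n-\tau]$; we call it a *complementing* layer.

The other layers are random. Let each of $n$ vertices choose $\gamma\ge3$ neighbors independently and uniformly from a set of size $p$. Let $2J\le p$. The probability that some $j\le J$ vertices have fewer than $2j$ neighbors is at most

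$$\sum_{j=1}^J\binom nj\binom p{2j}\Bigl(\frac{2j}p\Bigr)^{\gamma j}\le\sum_{j\ge1}\Bigl[2e^3\,\frac np\Bigl(\frac{2J}p\Bigr)^{\gamma-3}\Bigr]^j.\tag{5.1}$$

We also use a result of Feldman, Friedman and Pippenger.

**Nonblocking Principle [FFP].** Suppose that in a bipartite graph on $X,Y$, every set of $j\le2r$ vertices of $X$ has at least $2j$ neighbors. Let vertices of $X$ arrive and depart in any order, with at most $r$ present at once. Then each can be matched on arrival, on-line, without rematching any vertex that is present.

The main layer has $\sigma$ spare vertices in $Y$ and cost close to one. Its rule uses heights, as in push-relabel methods and their on-line variants [GT, Kh, BLSZ].

**Lemma 5.1.** Let $n\ge\tau\ge\sigma\ge100$ and $0<\varepsilon\le1/2$. There is a layer with $|X|=n$, $|Y|=\tau+\sigma$, amortized cost at most $1+2\varepsilon$, and

$$O\Bigl(\frac{n\tau}{\varepsilon\sigma}\log\frac{2n}\sigma\Bigr)\text{ edges}.$$

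**Proof.** Put $L=\lfloor\sigma/2\rfloor$ and $\rho=\lfloor\varepsilon L\rfloor+1$. We need two properties.

(E1) Any $j<\rho$ vertices of $X$ have at least $2j$ neighbors.

(E2) Any $\rho$ vertices of $X$ have more than $\tau+L$ neighbors.

Take a random graph in which $\gamma$ is a large constant times $(\tau/(\varepsilon\sigma))\log(2n/\sigma)$. Since $2(\rho-1)\le|Y|/4$, (5.1) shows that (E1) fails with probability below $1/2$.

If (E2) fails, some $\rho$ vertices of $X$ miss some $\lceil\sigma/2\rceil$ vertices of $Y$. There are at most $(2en/\sigma)^{2\sigma}$ choices of the two sets. Each has probability at most $\exp(-\gamma\varepsilon\sigma^2/(12\tau))$. So (E2) also fails with probability below $1/2$. Fix a graph with both properties, and add the edges of an initial matching.

The rule works in blocks of $L$ exchanges. Call a vertex of $X$ *active* if it is to be matched. At the start of a block, each matched $y\in Y$ gets height 1, and its partner becomes its *owner*. The other vertices of $Y$ get height 0 and no owner. An active vertex is always matched to the vertex it owns. The exchange $(a,b)$ is served as follows.

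**Step 1.** Make $b$ inactive and unmatch it; it remains an owner. Make $a$ active. If $a$ is an owner, match it and stop.

**Step 2.** While some owned $y$ is a lowest neighbor of its owner, increase the height of $y$ by one.

**Step 3.** Set $v_0=a$. For $i=0,1,\dots$, let $z_i$ be a lowest neighbor of $v_i$. If $z_i$ has an active owner, call it $v_{i+1}$ and continue. Otherwise end the sequence.

**Step 4.** Make each $v_i$ the owner and partner of $z_i$, replacing any previous owner. Increase the height of each $z_i$ by one.

After Step 2, every owner has a neighbor lower than the vertex it owns. So the heights of $z_0,z_1,\dots$ strictly decrease, and Step 3 finds an augmenting path.

The steps preserve these invariants:

- The owned vertices are those of positive height, and their owners are distinct.
- Every neighbor of the owner of $y$ has height at least that of $y$ minus one.
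- At most $\tau+L$ vertices have positive height, since each exchange adds at most one.

Let $\nu_j$ count the vertices of height at least $j$. The owners of the vertices counted by $\nu_{j+1}$ have all their neighbors counted by $\nu_j$. So (E2) gives $\nu_2<\rho$, and then (E1) gives $\nu_{j+1}\le\nu_j/2$ for $j\ge2$.

Hence in one block, positive heights are increased at most $\sum_{j\ge2}\nu_j\le2\varepsilon L$ times. In particular Step 2 terminates. In each exchange, every entering edge but one is accompanied by such an increase. So a block costs at most $(1+2\varepsilon)L$. ∎

**Chains.** Let $\theta_0\ge\theta_1\ge\dots\ge\theta_{k+1}>0$ be real numbers. Assume that $\theta_1$ is an integer, that $\theta_i\ge100$ for $2\le i\le k$, and that $\theta_{k+1}<100$. Put $\tau_i=\lfloor\theta_i\rfloor$. Take sets $V_0,\dots,V_k$ with

$$\tau_1\le|V_0|\le2\theta_0,\qquad|V_i|=\tau_i+\tau_{i+1}\quad(0<i<k),\qquad|V_k|=\tau_k.$$

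Join $V_{k-1}$ completely to $V_k$. For $1\le i<k$, join $V_{i-1}$ to $V_i$ by Lemma 5.1, with $\tau=\tau_i$, $\sigma=\tau_{i+1}$ and $\varepsilon=\varepsilon_i$.

The result has type $[|V_0|,\tau_1]$ and amortized cost at most $k+2\sum\varepsilon_i$. For every $i\le k$, the number of edges in layer $i$ is

$$O\Bigl(\frac1{\varepsilon_i}\cdot\frac{\theta_{i-1}\theta_i}{\theta_{i+1}}\log\frac{2\theta_{i-1}}{\theta_{i+1}}\Bigr).\tag{5.2}$$

Keeping $\theta_{i-1}\theta_i/\theta_{i+1}$ constant is the Fibonacci recurrence on the exponents.

**Theorem 5.1.** Fix an integer $k\ge1$ and $\varepsilon>0$. For all large even $d$ there is a $(d,d/2)$-substitute with $O(d^{1+1/(F_{k+2}-1)}\log d)$ edges and a deterministic policy of amortized cost at most $k+\varepsilon$.

**Proof.** We may assume $\varepsilon\le1$. Use $|V_0|=d$, $K=d^{1/(F_{k+2}-1)}$, $\theta_i=(d/2)K^{1-F_{i+1}}$ and $\varepsilon_i=\varepsilon/(2k)$. Then $\theta_{k+1}=1/2$ and $\theta_{i-1}\theta_i/\theta_{i+1}=dK/2$. Apply (5.2). ∎

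To reach linear size we perturb the exponents, so that the sizes of the layers decrease geometrically.

**Theorem 5.2.** There is an absolute constant $C$ such that for $q\ge2$ and $m\ge Cd$, some bipartite $(d,u)$-substitute with at most $m$ edges has a deterministic policy of amortized cost at most $\Lambda+O(1)$.

**Proof.** Let $K\ge16$ be an integer with $d\le K^4q$. Put

$$\psi_i=F_{i+1}+i-2,\qquad\theta_i=qK^{-\psi_i},\qquad\varepsilon_i=2^{-i}.$$

Thus $\theta_0=Kq$ and $\theta_1=q$. Let $k\ge1$ be least with $\theta_{k+1}<100$, and build the chain with $|V_0|=Kq$.

We have $\psi_{i+1}-\psi_i-\psi_{i-1}=4-i$ and $\psi_{i+1}-\psi_{i-1}=O(2^i)$. By (5.2), layer $i$ has $O(4^iqK^{4-i}\log K)$ edges. So the chain has $O(qK^4)$ edges, type $[Kq,q]$, and amortized cost at most $k+2$.

Add a complementing layer, giving type $[Kq,Kq-q]$. Then add a layer with $|X|=d$, $|Y|=Kq$ and $\tau=q$. For this layer take $\gamma=15$ and $J=2q$ in (5.1). The bracket is at most $2e^3K^3(4/K)^{12}<1/100$. So the Nonblocking Principle gives a rule of cost one, with the initial matching produced by $q$ arrivals.

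We now have type $[d,q]$. If $u\ne d-q$, add one more complementing layer. The result is a bipartite $(d,u)$-substitute of amortized cost at most $k+5$. It has at most $C_1qK^4$ edges, for an absolute constant $C_1\ge1$.

Take $C=2^{20}C_1$ and $K=\lfloor(m/(C_1q))^{1/4}\rfloor$. The conditions on $K$ hold, there are at most $m$ edges, and $\log K=\Omega(\log(2m/q))$. Since $\theta_k\ge1$,

$$\varphi^{k-1}\le F_{k+1}\le\psi_k+1\le\frac{\log(qK)}{\log K}\le\frac{\log m}{\log K}.$$

Hence $k\le\Lambda+O(1)$. ∎

## 6. Worst-Case Cost

This section removes the amortization at the price of a factor of two. Only the main layer changes.

**Lemma 6.1.** For $n\ge\tau\ge\sigma\ge100$, there is a layer with $|X|=n$, $|Y|=\tau+\sigma$ and $O((n\tau/\sigma)\log(2n/\sigma))$ edges in which every exchange costs at most 2.

**Proof.** Put $\rho=\lfloor\sigma/100\rfloor$. Divide $Y$ into a *reserve* $R$ of $50\rho$ vertices and a set $Z$ of at least $\tau+50\rho$ vertices. We need two properties:

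- Any $j\le6\rho$ vertices of $X$ have at least $2j$ neighbors in $R$.
- Any $\rho$ vertices of $X$ and any $\rho$ vertices of $Z$ are joined by an edge.

Let each vertex of $X$ choose $\gamma$ random neighbors in each of $R$ and $Z$, where $\gamma$ is a large constant times $(\tau/\sigma)\log(2n/\sigma)$. By (5.1), the first property fails with probability below $1/2$. The second fails with probability at most $\binom n\rho\binom{2n}\rho e^{-\gamma\rho^2/(2\tau)}<1/2$.

Fix a graph with both properties, and add an initial matching into $Z$. The Nonblocking Principle manages $R$ as long as at most $3\rho$ vertices are matched into it.

Work in blocks, each starting with fewer than $2\rho$ vertices matched into $R$. Call these vertices *residents* until they first leave $R$. At the start of a block, mark exactly the unmatched vertices of $Z$. There are at least $50\rho$ of them. Serve $(a,b)$ as follows.

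**Step 1.** Unmatch $b$. If this vacates a vertex of $Z$ that is adjacent to a resident, move one such resident there.

**Step 2.** If $a$ has a marked neighbor, match $a$ to it and remove its mark. Otherwise match $a$ into $R$.

The block ends when $3\rho$ marks have been removed. Each exchange costs at most 2 and replaces at most one matched vertex of $Y$.

At least $\rho$ marks survive the block. A vertex sent to $R$ is adjacent to none of them, so fewer than $\rho$ distinct vertices are sent there. Thus $R$ always holds fewer than $3\rho$ vertices.

It remains to show that fewer than $\rho$ residents are left when the block ends. Suppose $\rho$ are left. A vertex of $Z$ that is vacated and not refilled in Step 1 is adjacent to none of them. It is unmarked, so it stays empty for the rest of the block. Hence such vacancies occur fewer than $\rho$ times.

The number of matched vertices in $Z$ has therefore grown by more than $2\rho$. This is impossible, because it began above $\tau-2\rho$ and cannot exceed $\tau$. So the next block again starts with fewer than $2\rho$ vertices in $R$. ∎

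**Theorem 6.1.** There is an absolute constant $C$ such that for $q\ge2$ and $m\ge Cd$, some bipartite $(d,u)$-substitute with at most $m$ edges has a deterministic policy that serves every exchange at cost at most $2\Lambda+O(1)$.

**Proof.** Repeat the construction of Theorem 5.2, using Lemma 6.1 in place of Lemma 5.1. The size estimate is unchanged, and each exchange costs at most $2k+3$. ∎

We do not know whether the factor 2 can be removed, or what the best constant in Theorem 3.1 is.

## References

[BKZ] M. A. Bender, W. Kuszmaul and R. Zhou, "Tight bounds for classical open addressing," *Proc. FOCS*, 2024; arXiv:2409.11280.

[BLSZ] B. Bosek, D. Leniowski, P. Sankowski and A. Zych, "Online bipartite matching in offline time," *Proc. FOCS*, 2014.

[DDPW] D. Dolev, C. Dwork, N. Pippenger and A. Wigderson, "Superconcentrators, generalizers and generalized connectors with limited depth," *Proc. STOC*, 1983.

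[FFP] P. Feldman, J. Friedman and N. Pippenger, "Wide-sense nonblocking networks," *SIAM J. Discrete Math.* 1, 1988, pp. 158–173.

[G] H. N. Gabow, "An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems," *Proc. STOC*, 1983; Report CU-CS-252-83, University of Colorado.

[GT] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *J. ACM* 35, 1988, pp. 921–940.

[Kh] M. Khosla, "Balls into bins made faster," *Proc. ESA*, 2013.

[KK] A. Krapivin and W. Kuszmaul, "Optimal worst-case open addressing: braided cuckoo hashing," arXiv:2610.33229, 2026.

[PD] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.* 35, 2006, pp. 932–963.

[Pi] M. S. Pinsker, "On the complexity of a concentrator," *Proc. 7th International Teletraffic Congress*, 1973.

[Pu] P. Pudlák, "Communication in bounded depth circuits," *Combinatorica* 14, 1994, pp. 203–216.

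[T] W. T. Tutte, "A short proof of the factor theorem for finite graphs," *Canad. J. Math.* 6, 1954, pp. 347–352.
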